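# More Than Two at a Time: The Size and Cost of Shortlists in Crowdsourced Max-Finding

Claude

*Autonomous unpublished manuscript*

*Νήπιοι, οὐδὲ ἴσασιν ὅσῳ πλέον ἥμισυ παντός.*

*Fools, they do not know by how much the half exceeds the whole.* [Hesiod, "Works and Days"]

## ABSTRACT

When experts are expensive, the best of $n$ elements can be found by letting a crowd prepare a shortlist for them. Anagnostopoulos et al. studied this scheme in the threshold error model. If at most $u$ elements are too close to the maximum for the crowd to tell apart from it, their algorithm obtains a shortlist of size $2u-1$ from $O(nu)$ pairwise comparisons. We ask how far both bounds improve when a worker may rank $k$ elements in one task.

We characterize the smallest shortlist that can be guaranteed. Its size is $u+\lfloor (u-1)/(k-1)\rfloor$ for all $u$ and $k$ if and only if the Caccetta–Häggkvist conjecture on directed cycles is true. We then determine, unconditionally, the cost of approaching this limit. For $2\le k\le\sqrt u$ and $u+Cu/k\le s<n$, where $C$ is an absolute constant, the optimal deterministic algorithm for a shortlist of size $s$ uses

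$$\Theta\!\left(\frac{u}{k^2}\Big(n-s+\frac{us}{s-u}\Big)\right)$$

ranking tasks. For the remaining feasible sizes, which exceed the optimum by $O(u/k)$, the lower bound still holds and our upper bound is within a factor $O(k)$ of it.

**Keywords:** crowdsourcing; threshold model; multiway comparisons; lower bounds; directed girth

## 1. INTRODUCTION

A crowd can discard poor options cheaply, but it may be unable to separate the best few. Anagnostopoulos, Becchetti, Fazzone, Mele, and Riondato [3] model this with a threshold $\delta$: a naïve worker orders two elements correctly if their values differ by more than $\delta$, and arbitrarily otherwise. Suppose that at most $u$ elements, counting the maximum, lie within $\delta$ of the maximum. Their algorithm makes at most $4nu$ naïve comparisons and passes at most $2u-1$ elements to the experts.

About half of such a list may consist of elements that every naïve worker can tell from the maximum. To see why they remain, take $u=2$ and three cars. One worker says that the first is more expensive than the second, another prefers the second to the third, and another the third to the first. Each car has lost to only one other, so each may be the most expensive, and repeating the questions need not help.

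Now show all three cars to one worker and ask for a ranking. She knows no more about cars than her colleagues, but her answer cannot be cyclic. The car she puts last has lost to two others and can be discarded.

The restriction to pairs is adopted in [3] as a simplification, and crowdsourcing systems do use larger tasks [12, 17]. The example shows that the restriction affects what the crowd can achieve at any price. In this paper we quantify the gain from lifting it.

### 1.1 Contributions and Roadmap

We keep the error model analyzed in [3] and allow up to $k$ elements per task (Section 3).

- We show that the optimal shortlist size is an extremal function $\sigma_k(u)$ of digraphs, whether workers rank their elements or only pick the best (Theorem 1, Section 4).
- We show that the formula $\sigma_k(u)=u+\lfloor (u-1)/(k-1)\rfloor$ is equivalent to the Caccetta–Häggkvist conjecture. Known cases of the conjecture give $\sigma_3(u)<1.531u$, and $\sigma_k(u)\le u+u/(k-74)$ for $k\ge75$ (Section 4.2).
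- For $k\le\sqrt u$, we determine up to a constant factor how many ranking tasks a deterministic algorithm needs to reach any size $s\ge u+Cu/k$ (Theorem 2, Section 5). For instance, reducing $2u$ elements to $(1+\varepsilon)u$ takes $\Theta(u^2/(\varepsilon k^2))$ tasks when $C/k\le\varepsilon\le1/2$.
- The main technical step is a result on digraphs. Large minimum outdegree forces a small vertex set in which every ordering violates many arcs, even when arcs leaving high-degree vertices are heavily discounted (Lemma 5).

## 2. RELATED WORK

Ajtai et al. [1] studied selection and sorting with threshold comparators. Our starting point is the two-class model of [3], which contains the pairwise versions of our Lemmas 1 and 3 and a lower bound of $nu/4$ comparisons. Dang and Huang [9] considered a closely related model with corrupted elements. In our notation, they showed that size $2u-1$ is optimal and that reaching it deterministically takes $\Theta(nu)$ comparisons when $n\gg u$. They also gave faster randomized algorithms. Beretta et al. [6] proved a bound of the same form for finding a tournament player with fewest losses, and Vitercik et al. [18] used expert verifications for sorting. In all these works a query concerns two elements.

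Marcus et al. [12] asked workers to rank small groups, and Venetis et al. [17] asked them for the best of a group. Beigel and Gill [5] analyzed sorting with an error-free device that ranks $k$ elements. We know of no earlier bounds on guaranteed shortlists for such tasks under threshold errors.

Caccetta and Häggkvist [7] conjectured in 1978 that a digraph with $m$ vertices and minimum outdegree $r\ge1$ has a directed cycle of length at most $\lceil m/r\rceil$. To our knowledge the conjecture is open; see [16] for a survey. Chvátal and Szemerédi [8] proved it up to an additive constant, which Shen [15] reduced to 73. A recent preprint [19] relates it to a different selection problem, the distortion of randomized voting rules.

Our upper bound draws on three earlier ideas. Alon [2] showed that large minimum outdegree is inherited proportionally by a suitable subdigraph on half the vertices. We need a version with unequal degrees that withstands vertex deletions, and we obtain it by resampling in the manner of Moser and Tardos [13]. Finally, Huang et al. [11] bounded feedback arc sets of Eulerian digraphs by adding up arc lengths in an ordering, and we apply their argument to a weighted circulation.

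## 3. MODELING LARGER TASKS

**Inputs.** The input is a set $L$ of $n$ elements with unknown real values $\mathsf v(x)$, and $\delta>0$ is the threshold of the naïve workers. The algorithm is given an integer $u\ge1$. The input is *admissible* if at most $u$ elements have a value within $\delta$ of the largest value. As in the analysis in [3], there is no residual error above the threshold.

**Tasks.** Fix $k\ge2$. A *ranking task* is a set $Q\subseteq L$ with $|Q|\le k$. A valid answer is any linear order of $Q$ that puts $x$ above $y$ whenever $\mathsf v(x)>\mathsf v(y)+\delta$. In a *picking task* only the top element of such an order is reported. Answers to different tasks need not agree. For $k=2$, both kinds of task are the comparisons of [3].

**PROBLEM 1.** *Given $s$, use tasks for naïve workers to return at most $s$ elements that include a maximum, for every admissible input and all valid answers.*

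The expert phase of [3] can be run unchanged on the output.

**Cost model.** Each task has unit cost, and computation is free. We write $T_k(n,u,s)$ for the least worst-case number of ranking tasks used by a deterministic adaptive algorithm for Problem 1.

**Candidates.** We say that $x$ has *beaten* $y$ if some answer put $x$ above $y$. In a picking task, the reported element beats all the others. A *candidate* is an element that has been beaten by at most $u-1$ distinct elements.

**LEMMA 1.** *Every maximum is a candidate. Every candidate is the unique maximum of some admissible input for which all answers so far are valid.*

PROOF. A maximum can be beaten only by the at most $u-1$ other elements within $\delta$ of it. Conversely, give a candidate $y$ value $0$, give the elements that have beaten it value $-\delta$, and give all others value $-2\delta$. This input is admissible. The only constraint on answers is that no element of value $-2\delta$ beats $y$, and none has. □

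Thus a deterministic algorithm can stop exactly when at most $s$ candidates remain.

Our digraphs have no loops or parallel arcs. Cycles are directed, and two opposite arcs form a cycle of length 2. Let $S$ be the current set of candidates. The *doubt graph* $H$ has vertex set $S$, and has an arc $y\to x$ whenever $x\neq y$ has not beaten $y$. Over time it only loses vertices and arcs. Its outdegrees satisfy

$$d(y)\ \ge\ |S|-u\qquad\text{for all }y\in S. \tag{1}$$

## 4. THE SIZE OF THE SHORTLIST

### 4.1 An Exact Characterization

Call a digraph on $m$ vertices an *obstacle* if it has no cycle of length at most $k$ and all its outdegrees are at least $m-u$. Deleting a vertex from an obstacle leaves an obstacle. Let $\sigma_k(u)$ be the largest number of vertices of an obstacle.

The arcless digraph shows that $\sigma_k(u)\ge u$. An obstacle has no opposite arcs, so $m-u\le(m-1)/2$, and hence $\sigma_k(u)\le 2u-1$.

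**LEMMA 2.** *If $|S|>\sigma_k(u)$, there is a set of at most $k$ candidates on which every answer, to a ranking or a picking task, deletes an arc of $H$.*

PROOF. The graph $H$ is too large to be an obstacle, so by (1) it has a cycle of length at most $k$. Submit the vertices of this cycle. The top element beats its predecessor on the cycle, which deletes the arc between them. □

**THEOREM 1.** *With ranking tasks or with picking tasks, Problem 1 is solvable if and only if $s\ge\min\{n,\sigma_k(u)\}$. A randomized algorithm that succeeds with probability at least $1-\eta$ needs $s\ge(1-\eta)\min\{n,\sigma_k(u)\}$, however many tasks it uses.*

PROOF. For sufficiency, apply Lemma 2 while $|S|>\sigma_k(u)$ and return $S$. This terminates because $H$ has finitely many arcs.

For necessity, place an obstacle $G$ on $m=\min\{n,\sigma_k(u)\}$ of the elements. Any at most $k$ vertices of $G$ induce an acyclic digraph. Answer a task by listing its members in $G$ in a fixed topological order, tails above heads, followed by its other members. Under this rule a vertex $y$ of $G$ can be beaten only by other vertices of $G$ that are not its out-neighbors. There are at most $u-1$ of these.

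Give $y$ value $0$, these vertices value $-\delta$, and all other elements value $-2\delta$. This input is admissible, its unique maximum is $y$, and the rule is valid for it. The output has the same distribution on all $m$ such inputs. It must contain each vertex of $G$ with probability at least $1-\eta$, so $s\ge(1-\eta)m$. Deterministic algorithms are the case $\eta=0$. □

### 4.2 The Value of $\sigma_k(u)$

The Caccetta–Häggkvist conjecture asserts the following statement for every $k\ge2$.

**CH$_k$:** *Every digraph with $m\ge1$ vertices and minimum outdegree at least $m/k$ has a cycle of length at most $k$.*

**COROLLARY 1.** *For all $k\ge2$ and $u\ge1$,*

$$\sigma_k(u)\ \ge\ u+\Big\lfloor\frac{u-1}{k-1}\Big\rfloor . \tag{2}$$

*For each $k$, equality holds for all $u$ if and only if CH$_k$ is true.*

PROOF. Let $r=\lfloor (u-1)/(k-1)\rfloor$ and $m=u+r$, so that $m>kr$. Take the circulant digraph of [4], with arcs $i\to i+1,\dots,i+r$ modulo $m$. The steps along a cycle add up to at least $m$, so every cycle is longer than $k$. This is an obstacle, which proves (2).

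If CH$_k$ holds, an obstacle on $m$ vertices satisfies $k(m-u)\le m-1$. Equivalently, $(k-1)(m-u)\le u-1$, so (2) is an equality.

If CH$_k$ fails, take a counterexample with $m$ vertices and minimum outdegree $r\ge m/k$. It is an obstacle for $u=m-r\ge1$. Since $(k-1)r\ge u$, inequality (2) is strict for this $u$. □

Partial results on the conjecture therefore give unconditional guarantees.

**COROLLARY 2.** *(a) $\sigma_3(u)<1.531u$. (b) $\sigma_k(u)\le u+u/(k-74)$ for $k\ge75$. (c) Equality holds in (2) for $k\ge1+\sqrt{2u}$.*

PROOF. We use three results on a digraph with $m$ vertices and minimum outdegree at least $r\ge1$.

(a) If $r\ge0.3465m$, there is a cycle of length at most 3 [10]. Hence an obstacle has $m-u<0.3465m$.

(b) There is a cycle of length at most $\lceil m/r\rceil+73$ [15]. For an obstacle with $r=m-u\ge1$, this gives $k+1<u/r+75$.

(c) If $m\ge2r^2-3r+1$, there is a cycle of length at most $\lceil m/r\rceil$ [14]. Suppose that (2) is strict. Then there is an obstacle with $m=u+r$ vertices, where $r=\lfloor (u-1)/(k-1)\rfloor+1$, and $m\le kr$. From $(k-1)^2\ge2u$ we get $2(r-1)^2\le u$, so $m\ge 2r^2-3r+2$. The obstacle therefore has a cycle of length at most $k$, a contradiction. □

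## 5. THE COST OF THE SHORTLIST

A ranking of $k$ elements orders $\binom k2$ pairs, but Lemma 2 guarantees only one new outcome. We now determine how much progress a task can be forced to make. Throughout this section,

$$2\le k\le\sqrt u,\qquad \sigma_k(u)\le s<n,\qquad g=s+1-u .$$

By (2) we have $s-u\ge1$, so $s-u\le g\le2(s-u)$. By (1), all outdegrees in $H$ are at least $g$ as long as $|S|>s$. We have not optimized the constants.

### 5.1 A Two-Stage Algorithm

Given an order of a set $Q$ of vertices, call an arc $y\to x$ inside $Q$ *upward* if $x$ is above $y$. If the order is a worker's answer, its upward arcs are deleted from $H$. Define

$$\operatorname{gain}(Q)=\min_{\text{orders of }Q}\ \sum_{y\to x\text{ upward}}\frac1{d(y)^2},$$

where $d(y)$ is the outdegree in the whole digraph. The weights favor deletions at elements that are close to elimination.

**Algorithm 1:** Find a shortlist of size at most $s$

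```
while |S| > max(s, 2u − 1) do                        (first stage)
    Take a group of min(4u, |S|) candidates
    Split it into pieces of size ⌊k/2⌋ (one may be smaller)
    Have the union of every two pieces ranked
    Update S and H
end
while |S| > s do                                     (second stage)
    Choose Q ⊆ S with |Q| ≤ k and maximum gain in H
    Have Q ranked
    Update S and H
end
return S
```

### 5.2 Analysis of the Algorithm

**Correctness.** The output contains every maximum, by Lemma 1. In the second stage the maximum gain is positive, by Lemma 2, so each task deletes an arc. That stage starts with fewer than $2u$ candidates if it runs at all, so it ends within $4u^2$ tasks.

**First stage.** This is the filter of [3] with its comparisons grouped into tasks.

**LEMMA 3.** *The first stage uses $O(u(n-s+u)/k^2)$ tasks.*

PROOF. A group has at most $13u/k$ pieces, so an iteration uses $O(u^2/k^2)$ tasks. Every two members of the group meet in some task. If $j$ members remain candidates, then $\binom j2\le j(u-1)$, so $j\le2u-1$. Consequently, every iteration but the last has a group of size $4u$, eliminates more than $2u$ elements, and leaves more than $s$. There are at most $(n-s)/(2u)+1$ iterations. □

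**Second stage.** We certify that a set has large gain by building a circulation on it. The difficulty is that a few vertices of high outdegree may form a bottleneck, which an order can cut at little weight. We therefore replace vertices as they fill up with flow, and we must show that the replacements do not make the set too large.

The next two lemmas concern an arbitrary digraph with $m$ vertices and outdegrees $d(y)\ge g$. Let $K=2^{14}$, and let $h$ be an integer with

$$\frac mg\ \le\ h\ \le\ \frac g{2K}. \tag{3}$$

Put $t(y)=h\,d(y)/m$, so that $1\le t(y)\le h$. A nonempty vertex set $R$ is *closed* if every $y\in R$ has at least $t(y)$ out-neighbors in $R$. A *deletion rule* maps each sequence $R_1,\dots,R_i$ of closed sets to a vertex $z_i\in R_i$.

**LEMMA 4.** *Assume (3). For every deletion rule there are closed sets $R_1,\dots,R_h$ such that $z_i\notin R_j$ whenever $i<j$, and $|R_1\cup\dots\cup R_h|\le Kh$.*

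The proof is in Appendix A.

**LEMMA 5.** *Assume (3). Some set $Q$ of at most $Kh$ vertices has $\operatorname{gain}(Q)\ge h^2/(16Km^2)$.*

PROOF. Give each arc $y\to x$ capacity $1/t(y)^2$, and limit the total flow out of $y$ to $1/t(y)$. An arc or a vertex is *full* when its limit is attained. We define a deletion rule that maintains a circulation $f$, initially zero. All choices are made in a fixed order.

Suppose that the rule receives $R_i$ and that no vertex of $R_i$ is full. Each $y\in R_i$ has at least $t(y)$ arcs into $R_i$. They are not all full, since then $y$ would be full. Hence $R_i$ contains a cycle of arcs that are not full. Increase $f$ along this cycle until an arc or a vertex becomes full. After finitely many such steps $R_i$ contains a full vertex, and the rule names it $z_i$.

Apply Lemma 4 and let $Q=R_1\cup\dots\cup R_h$. The final circulation is supported inside $Q$ and has $h$ distinct full vertices.

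Fix an order of $Q$. The *length* of an arc is the distance between the positions of its ends. A full vertex $y$ has at most $t(y)/2$ outgoing arcs of length at most $t(y)/4$, and together they carry at most $1/(2t(y))$. So at least $1/(2t(y))$ units leave $y$ on longer arcs. Each full vertex thus contributes at least $1/8$ to the following sum:

$$\sum_e f(e)\operatorname{length}(e)\ \ge\ h/8 .$$

Since $f$ is a circulation, the flow-weighted signed displacements add up to zero. Upward arcs therefore account for exactly half of this sum. All lengths are below $Kh$, so upward arcs carry total flow at least $1/(16K)$. The arc capacities now give

$$\sum_{y\to x\text{ upward}}\frac{m^2}{h^2d(y)^2}\ \ge\ \frac1{16K}. \qquad □$$

**LEMMA 6.** *If $g\ge4Ku/k$, the second stage uses $O(u^3/(k^2g))$ tasks.*

PROOF. Whenever this stage submits a task, $m=|S|$ satisfies $u+g\le m<2u$. In particular $g<u$, so $k>4K$. Let $h=\lfloor k/K\rfloor$. Then

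$$h\ge \frac k{2K}\ge\frac{2u}g>\frac mg .$$

Also $g\ge4Ku/k\ge2k$, because $k^2\le u$, so $h\le g/(2K)$. Thus (3) holds. By Lemma 5, the submitted set has gain at least $k^2/(256K^3u^2)$.

For each upward arc $y\to x$ of the answer, credit $1/d(y)^2$ to $y$, where $d(y)$ is measured before the task. The credit handed out in a task is at least its gain.

Fix $y$, and let $d_1>\dots>d_\ell\ge g$ be its outdegrees before the tasks in which it receives credit. For $i<\ell$, its $i$th credit is at most

$$\frac{d_i-d_{i+1}}{d_i^2}\le\frac1{d_{i+1}}-\frac1{d_i}.$$

Its last credit is at most $1/d_\ell$. So $y$ receives at most $2/g$, and all elements together receive at most $4u/g$. The number of tasks is therefore at most $1024K^3u^3/(k^2g)$. □

### 5.3 Lower Bounds

We give three bounds, corresponding to the terms of

$$n-s+\frac{us}{s-u}=(n-s)+u+\frac{u^2}{s-u}. \tag{4}$$

The adversaries below choose answers without fixing values. By Lemma 1, their answers are valid for some admissible input as long as a candidate remains. Like the adversary of Ajtai et al. [1], they favor elements that have fared badly so far.

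**LEMMA 7.** *We have $T_k(n,u,s)\ge2u(n-s)/k^2$. If $k\le u/3$, then also $T_k(n,u,s)\ge2u^2/(9k^2)$.*

PROOF. A task creates fewer than $k^2/2$ pairs $(x,y)$ such that $x$ has beaten $y$. Eliminating $n-s$ elements requires $u(n-s)$ such pairs, which gives the first bound.

For the second, call an element *protected* once at least $u/3$ elements have beaten it. The adversary always ranks protected elements above the others. An element has been beaten by fewer than $u/3+k$ elements when it becomes protected, and afterwards only protected elements beat it. So nothing is eliminated until more than $u/3$ elements are protected. This requires $u^2/9$ pairs. Since $s<n$, the algorithm must eliminate something. □

The third bound shows why the last eliminations are the expensive ones. The adversary arranges the elements in a ring and cuts the ring wherever the task is sparse.

**LEMMA 8.** *If $k\le u/32$ and $g\le u/8$, then $T_k(n,u,s)\ge u^3/(2^{13}k^2g)$.*

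PROOF. Choose $m=s+1=u+g$ elements. Partition them into $r=\lfloor m/(4g)\rfloor$ blocks $B_1,\dots,B_r$, each of size at least $4g$, with indices taken modulo $r$. We have $r\ge2$ and $r\ge u/(8g)$. Put

$$a=\frac{4k}r\le g,\qquad J=\Big\lfloor\frac{4g^2}{a^2}\Big\rfloor\ge\frac{2g^2}{a^2}.$$

Each chosen element has a *charge*, initially zero. In this proof an element is *protected* once its charge reaches $g$.

*The answers.* Given a task $Q$, the adversary selects an index $i$ that it has selected fewer than $J$ times and that satisfies

$$|Q\cap B_i|+|Q\cap B_{i+1}|\le a .$$

The left-hand sides add up to at most $2k$ over all $i$, so fewer than $r/2$ indices violate the inequality. Before each of the first $\lfloor Jr/2\rfloor$ tasks, fewer than $r/2$ indices have been selected $J$ times. A suitable index therefore exists for each of these tasks.

The answer lists the protected members of $Q$ first. Next come its unprotected members in $B_{i+1},B_{i+2},\dots,B_i$, block by block around the ring. Its members outside the blocks come last. The adversary then adds $|Q\cap B_{i+1}|$ to the charge of every unprotected member of $Q\cap B_i$.

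*All chosen elements remain candidates.* One selection of $i$ adds at most $a^2/4$ to the total charge of $B_i$. Each block thus has total charge at most $g^2$, and contains at most $g$ protected elements. Each individual charge stays below $g+a\le2g$.

Suppose that $x\in B_{j+1}$ beats $y\in B_j$ in some task. Either $x$ is protected, or both are unprotected and the selected index is $j$. In the second case $x$ is counted in the charge of $y$. So at most $3g$ members of $B_{j+1}$ have beaten $y$, and at least $g$ have not. No element outside the blocks beats $y$. Hence at most $m-1-g=u-1$ elements have beaten $y$.

After $\lfloor Jr/2\rfloor$ tasks there are still $s+1$ candidates. The algorithm therefore needs at least

$$\frac{Jr}2\ \ge\ \frac{g^2r^3}{16k^2}\ \ge\ \frac{u^3}{2^{13}k^2g}$$

tasks. □

Combining the upper and lower bounds gives our main result on cost.

**THEOREM 2.** *Let $2\le k\le\sqrt u$ and $\sigma_k(u)\le s<n$, and put*

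$$F=\frac u{k^2}\Big(n-s+\frac{us}{s-u}\Big).$$

*The following hold with absolute constants.*

*(a) $T_k(n,u,s)=\Omega(F)$.*

*(b) If $s\ge u+2^{16}u/k$, then $T_k(n,u,s)=\Theta(F)$, and Algorithm 1 attains this bound.*

*(c) If $s<u+2^{16}u/k$, then Algorithm 1 uses $O(F+u^2)=O(kF)$ tasks.*

PROOF. (a) Split $F$ according to (4). Lemma 7 gives the first term. If $u<1024$, the other two terms are $O(1)$, and at least one task is needed. If $u\ge1024$, then $k\le u/32$, and Lemma 7 gives the second term. The third term follows from Lemma 8 when $g\le u/8$, and is at most a constant multiple of the second otherwise.

(b) Since $4K=2^{16}$, this follows from (a) and Lemmas 3 and 6.

(c) Use Lemma 3 and the bound of $4u^2$ tasks for the second stage. In this range $F\ge u^2/(2^{16}k)$. □

**Remark.** The bound in (c) is also tight if $k$ is bounded or $n-s\ge uk^2$, because then $u^2=O(F)$. In particular, for $k\le\sqrt u$ and $n\ge2uk^2$, a shortlist of exactly optimal size costs $\Theta(nu/k^2)$ tasks. The algorithm need not know $\sigma_k(u)$ to reach that size: it can run the second stage until $H$ has no cycle of length at most $k$ or at most $u$ candidates remain.

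## 6. CONCLUSIONS

The bounds $2u-1$ and $O(nu)$ of [3] both depend on showing workers two elements at a time. With $k$ elements per task, the worst-case surplus in the experts' list falls from $u-1$ to about $u/k$, and the natural formula for it is equivalent to the Caccetta–Häggkvist conjecture. In the range of Theorem 2(b), ranking tasks save a factor of order $k^2$ in the coarse filtering, while a surplus of $g\le u$ adds a cost of order $u^3/(k^2g)$.

We have not closed the gap of at most $O(k)$ in Theorem 2(c). We also leave open the optimal cost for $k>\sqrt u$, for picking tasks, and for randomized algorithms. Our results are theoretical, and they assume that a worker's threshold does not grow with the size of her task. Experiments would be needed to find the values of $k$ for which this is realistic.

## APPENDIX

## A. PROOF OF LEMMA 4

We describe a random process and show that it produces the required sets with probability more than $1/2$. Fix an order of the vertices for breaking ties, and a vertex $x_0$.

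**The process.** Let $\lambda=32h/m$, which is less than 1 by (3). Give $x_0$ the label $\tau(x_0)=0$. Give every other vertex an independent geometric label:

$$\mathbf P(\tau(x)=j)=\lambda(1-\lambda)^{j-1},\qquad j=1,2,\dots$$

Each vertex has a counter $c(x)$, initially zero. At any time, let

$$X=\{x:\tau(x)\le c(x)\},\qquad R=\{x:\tau(x)=c(x)\text{ and }x\text{ has not been deleted}\}.$$

Initially $X=R=\{x_0\}$. We also keep a number $W$, initially zero. Each step is one of the following.

- If $R$ is closed, output it as the next set $R_i$, and delete the vertex $z_i$ named by the rule.
- Otherwise, take the first $y\in R$ with fewer than $t(y)$ out-neighbors in $R$, and *fire* it. This adds 1 to the counter of every out-neighbor of $y$, and adds $t(y)$ to $W$.

The set $R$ is never empty, because a fired vertex stays in $R$ and a closed set has at least two vertices.

The process *succeeds* when it outputs $R_h$. It *fails*, and stops, as soon as $|X|>Kh$ or $W>Kh/8$. Each firing adds at least 1 to $W$, so one of these outcomes occurs. On success, the sets $R_i$ all lie in $X$ and have the required properties. It remains to bound the probability of failure.

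**Failure with $|X|\le Kh$.** In this case $W>Kh/8$. Reveal the labels only as needed. When $y$ fires, we test for each of its out-neighbors outside $X$ whether the label equals the new counter. The geometric distribution is memoryless, so these tests form a sequence of independent trials with success probability $\lambda$. Extend the sequence with dummy trials after the process stops.

Before each firing, $|X|\le Kh\le g/2$. So firing $y$ performs at least $d(y)/2=m\,t(y)/(2h)$ tests, and in total more than $Km/16$ tests are performed. Each successful test adds a vertex to $X$. Hence the first $\lceil Km/16\rceil$ trials include at most $Kh$ successes.

The number of successes among these trials is binomial with mean $\mu\ge2Kh$. By Chebyshev's inequality, this case has probability at most $4/\mu<1/4$.

**Failure with $|X|=q>Kh$.** We first show that most of $X$ is still in $R$. A vertex joins $R$ at the moment it joins $X$. Firing $y$ removes fewer than $t(y)$ vertices from $R$, and at most $h$ vertices are deleted. When the process stops, $W\le Kh/8+h$. Therefore

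$$|X\setminus R|\le W+h\le Kh/8+2h\le q/4 .$$

So there is a set $A\subseteq R\setminus\{x_0\}$ of size $\lceil q/2\rceil$. Every $x\in A$ has $\tau(x)=c(x)$, where $c$ now denotes the final counters. The total number of firings is at most $W\le q$.

The counters depend on the labels, so we cannot yet multiply probabilities. We remove this dependence by recomputing the counters without looking at the labels of $A$.

Fix any set $A\not\ni x_0$ and any sequence $b=(b_1,\dots,b_q)$ of nonnegative integers with sum at most $q$. The *replay* of $(A,b)$ starts with zero counters and a list consisting of $x_0$ followed by $A$. For $j=1,\dots,q$, if the list has a $j$th entry $y_j$, the replay does two things:

1. It adds $b_j$ to the counter of every out-neighbor of $y_j$.
2. It appends, in the fixed order, every unlisted vertex whose counter is now at least its label.

Let $\tilde c$ be the resulting counters. The vertices of $A$ are listed from the start, so $\tilde c$ depends only on labels outside $A$. A label takes any given value with probability at most $\lambda$. Hence

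$$\mathbf P\big(\tau(x)=\tilde c(x)\text{ for all }x\in A\big)\le\lambda^{|A|}. \tag{5}$$

We claim that in a failing run, with $A$ chosen as above, some $b$ gives $\tilde c=c$, so that the event in (5) occurs. Define $b_j$ successively as the number of times $y_j$ fired in the run, or as zero if there is no $j$th entry. The sum of the $b_j$ is at most $q$.

By induction, the replay's counters never exceed $c$, and every listed vertex belongs to $X$. The list thus has at most $q$ entries, and all of them are processed.

Suppose that some vertex of $X$ is never listed, and let $x$ be one that joined $X$ earliest. The firings that raised its counter to $\tau(x)$ were firings of vertices that had joined $X$ strictly earlier. Those vertices are listed, and the replay performs all their firings. So $\tilde c(x)\ge\tau(x)$ and $x$ is listed, a contradiction. The list is therefore exactly $X$, every firing is replayed, and $\tilde c=c$.

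There are $\binom{2q}q\le4^q$ sequences $b$. Put $\alpha=\lceil q/2\rceil$. By (5) and a union bound over $(A,b)$, failure with $|X|=q$ has probability at most

$$4^q\binom m\alpha\lambda^\alpha\ \le\ 4^q\Big(\frac{e\lambda m}\alpha\Big)^{\alpha}\ \le\ 4^q\Big(\frac{64e}K\Big)^{\alpha}\ \le\ 4^q\,64^{-q/2}\ =\ 2^{-q}.$$

The sum over all $q>Kh$ is less than $1/4$. Together with the first case, the process fails with probability less than $1/2$. □
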